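# Approximating the Optimal Restless Linear Bandit Strategy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The restless linear bandit problem is studied against the expected pay-off $\nu_n$ of the best history-dependent policy. The parameters form a stationary Gaussian sequence in $\mathbb R^d$, with dependence across both time and coordinates. The Euclidean ball is shown to be the boundary of tractability. On the $\ell_p$ ball with $p\ge2$, and at bounded signal-to-noise ratio, a polynomial-time policy earns a constant fraction of $\nu_n$. For $p<2$, and for finitely many arms, every constant-factor approximation is NP-hard. On the Euclidean ball the problem is then solved to first order in high dimension. If the variance is spread over many directions and the covariances have a single time scale, an efficient policy is within $O(d^{-1/12})$ per round of the optimum, however slowly the process mixes. The long-run value is given by a nuclear-norm formula, which also determines when a fixed action suffices. Over horizons polynomial in the dimension and the time scale, the same guarantee is obtained without knowledge of the law or its mixing rate.

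## 1. Introduction

In recommendation, advertising and pricing, the preferences that a learner tries to exploit keep changing, whether or not they are observed. A linear bandit describes these preferences by a vector $\theta\in\mathbb R^d$. The learner chooses an action $X_t$ and sees only the noisy pay-off $\langle\theta,X_t\rangle+\eta_t$; see e.g. [RT10]. Khaleghi [K24] introduced the *restless* linear bandit, where $\theta$ is replaced by a stationary sequence $(\theta_t)$ and the actions range over the Euclidean unit ball. Past pay-offs now help to predict future ones, so the natural benchmark is the value $\nu_n$ of the best policy that knows the law of the process.

Optimal restless strategies are hard to compute in the finite-armed case [PT99]. For this reason [K24], following [GK19], competes with the static oracle that always plays in the direction of $\theta^*=\mathbb E\theta_t$. For parameters of norm at most one, this oracle loses at most $2n\varphi_1$ against $\nu_n$, where $\varphi_1$ is the first $\varphi$-mixing coefficient. That bound is informative only for nearly independent parameters. In this paper we ask whether $\nu_n$ itself can be approached efficiently when the dependence is strong.

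Existing guarantees of this kind rely on independent arms. They include Whittle's relaxation and its asymptotic optimality [W88, WW90], the approximation algorithms of [GMS10], and the regret bounds of [ORAM14]. For pay-offs driven by autoregressive or linear Gaussian dynamics, [CGB23, GS24] bound the regret against a clairvoyant player rather than against $\nu_n$. In [LFD11], a convex relaxation solves a continuous-time scheduling problem for Kalman filters, where the actions serve only for sensing. Exact high-dimensional Bayes values are obtained in [SZB26], for a fixed parameter and random finite sets of actions.

Mixing assumptions alone do not allow a learner to approach $\nu_n$ (Proposition 1), so we consider Gaussian processes. Theorems 1 and 2 show that, unless P = NP, the value $\nu_n$ on the $\ell_p$ ball can be approximated within a constant factor if and only if $p\ge2$. Thus the problem of [K24] is computationally easier than its finite-armed counterpart. On the Euclidean ball, under a regularity condition on the covariances, Theorem 3 gives a policy whose loss per round is $O(d^{-1/12})$. Up to the same error, Theorem 4 identifies the optimal long-run pay-off as

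$$
V=\sup\Big\{\mathbb E\langle\theta_0,U\rangle:\ U=x+\sum_{k\ge1}B_k(\theta_{-k}-\theta^*),\ \ \mathbb E\|U\|^2+2\|B\|_*\le1\Big\}.\tag{1}
$$

Here $x\in\mathbb R^d$, finitely many of the $d\times d$ matrices $B_k$ are non-zero, and $\|B\|_*=\operatorname{tr}\big[(\sum_kB_k^\top B_k)^{1/2}\big]$ is the nuclear norm of their vertical stack. In words, the bandit player does as well as a linear policy that sees the whole past but must deduct $2\|B\|_*$ from its energy budget. Theorem 5 extends the guarantee to an unknown law.

The main difficulty is to bound what an arbitrary policy learns for free while it exploits. Lemma 2 does this by bounding the value of side information for causal prediction, with no loss depending on the horizon. Its proof is in the spirit of Talagrand's triangular coupling [T96]. We also borrow the relaxation of sensing actions from [LFD11], sign rounding from [N98], and the composition of games with expanders from [M14]. Randomly perturbing the greedy action on the ball was proposed for a fixed parameter in [DM12].

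## 2. Preliminaries and Problem Formulation

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|W\|_{L^r}=(\mathbb E\|W\|^r)^{1/r}$. The positive constants $c,C$ are universal, and $C_a$ depends only on $a$. Their values may change from line to line.

Let $(\theta_t,\ t\in\mathbb Z)$ be a stationary Gaussian sequence in $\mathbb R^d$ with mean $\theta^*$. Set $\xi_t=\theta_t-\theta^*$ and $\Gamma_k=\mathbb E\,\xi_k\xi_0^\top$. At each round $t=1,\dots,n$ the player picks $X_t$ in a compact set $\mathcal A$ and receives

$$Y_t=\langle\theta_t,X_t\rangle+\eta_t,$$

where the $\eta_t$ are iid $\mathcal N(0,1)$ and independent of the parameters. For actions of unit Euclidean norm, the noise can be absorbed by adding an independent standard Gaussian vector to each $\theta_t$. This gives the feedback model of [K24], with Gaussian parameters in place of bounded ones.

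Policies may be randomized. Let $\mathcal F_t$ be generated by the pay-offs and the player's random numbers up to round $t$. The action $X_t$ is determined by $\mathcal F_{t-1}$ and fresh random numbers. Define

$$m_t=\mathbb E(\theta_t\mid\mathcal F_{t-1}),\qquad \nu_n=\sup_{\text{policies}}\sum_{t=1}^n\mathbb EY_t,\qquad \rho=\max_{x\in\mathcal A}x^\top\Gamma_0x,$$

and note that $\mathbb EY_t=\mathbb E\langle m_t,X_t\rangle$. A planning algorithm receives $\theta^*,\Gamma_0,\dots,\Gamma_{n-1}$ as input. The running time of a policy is counted in arithmetic operations. The concave programs below can be solved to any inverse-polynomial relative accuracy by the ellipsoid method, and we disregard this error.

A *design* is a sequence $\mathbf Q=(Q_1,\dots,Q_n)$ of positive semi-definite $d\times d$ matrices. Choose factorizations $Q_s=D_sD_s^\top$ and independent standard Gaussian vectors $N_s$. Define virtual observations and their predictor by

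$$Z_s=D_s^\top\xi_s+N_s,\qquad z_t=\mathbb E(\theta_t\mid Z_1,\dots,Z_{t-1})=\theta^*+\sum_{s<t}A_sZ_s,\tag{2}$$

where the matrices $A_s$ also depend on $t$. Let $M_t(\mathbf Q)=\mathbb E z_tz_t^\top$ and $\Phi_t(\mathbf Q)=\operatorname{tr}M_t(\mathbf Q)$. Since $z_t$ is an orthogonal projection,

$$\sum_{s<t}A_sA_s^\top\preceq\operatorname{Cov}(z_t)\preceq\Gamma_0,\tag{3}$$

$$\Phi_t(\mathbf Q)=\|\theta^*\|^2+\max_{A'}\ \mathbb E\Big(2\Big\langle\xi_t,\sum_{s<t}A'_sZ_s\Big\rangle-\Big\|\sum_{s<t}A'_sZ_s\Big\|^2\Big).\tag{4}$$

The maximum is attained at $A'=A$. A policy generates the random design $\mathbf X=(X_sX_s^\top)_{s\le n}$.

**Lemma 1.** *The map $M_t$ does not depend on the factorizations. It is non-decreasing and concave in the Löwner order, and $\Phi_t(\lambda\mathbf Q)\le\lambda\Phi_t(\mathbf Q)$ for $\lambda\ge1$. Under any policy, the conditional law of the parameters given $\mathcal F_{t-1}$ is the Gaussian law obtained by treating the past actions as deterministic. In particular,*

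$$\operatorname{Cov}(\theta_t\mid\mathcal F_{t-1})=\mathbb E\theta_t\theta_t^\top-M_t(\mathbf X),\qquad \mathbb Em_tm_t^\top=\mathbb EM_t(\mathbf X)\preceq M_t(\mathbb E\mathbf X).$$

*Proof.* Write $\xi_s=R_sg$ with $g$ standard Gaussian. Bayes' formula gives

$$M_t(\mathbf Q)=\mathbb E\theta_t\theta_t^\top-R_t\Big(I+\sum_{s<t}R_s^\top Q_sR_s\Big)^{-1}R_t^\top.$$

Matrix inversion is decreasing and convex, and $\Phi_t(0)\ge0$. This proves the claims about $M_t$ and $\Phi_t$. Given the player's random numbers, the likelihood of $g$ is proportional to $\prod_{s<t}\exp\{-(Y_s-\langle\theta^*+R_sg,X_s\rangle)^2/2\}$, as it is for fixed actions. The remaining claims follow from the law of total covariance and Jensen's inequality. ∎

We also use the Burkholder–Rosenthal inequality [B73]. For martingale differences $d_s$ with conditional variances $\sigma_s^2$, it states that

$$\mathbb E\Big(\sum_sd_s\Big)^4\le C\,\mathbb E\Big(\sum_s\sigma_s^2\Big)^2+C\sum_s\mathbb Ed_s^4.\tag{5}$$

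By Minkowski's inequality, it implies $\|\sum_sd_s\|_{L^4}^2\le C\sum_s\|d_s\|_{L^4}^2$.

## 3. Main Results

A regret lower bound with respect to $\nu_n$ is asked for in [K24]. The following simple construction shows that, in the generality of that paper, a loss of order $n\varphi_1$ cannot be avoided.

**Proposition 1.** *Let $n\ge2$ and $\delta\in(0,1]$, and consider the noiseless game with $\mathcal A=[-1,1]$. For every policy there is a stationary process with $|\theta_t|\le1$, $\varphi_1\le\delta$ and $\varphi_2=0$ on which the policy earns at most $\nu_n-(n-1)\delta/3$.*

*Proof.* Let $U_t$ be iid uniform on an $N$-point subset of $[1/2,1]$, and let $f$ be a $\pm1$-valued function on this set. Put $\theta_t=S_tU_t$, where, given $(U_s)$, the $S_t$ are independent signs with mean $\delta f(U_{t-1})$. The past up to $t$ influences the future only through the bias of $S_{t+1}$. Hence $\varphi_1\le\delta$ and $\varphi_2=0$.

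Starting with the better of $\pm1$ and then playing $f(|Y_{t-1}|)$ shows that $\nu_n\ge(n-1)\delta/2$. Now draw $f$ uniformly at random. Unless $U_{t-1}\in\{U_0,\dots,U_{t-2}\}$, the sign $f(U_{t-1})$ is unbiased given $(U_s)$ and $\theta_1,\dots,\theta_{t-1}$. A fixed policy therefore earns at most $n^2/N$ on average over $f$. It remains to take $N$ large. ∎

We return to the Gaussian model. Let $\mathcal A$ be the unit ball of $\ell_p$ and let $1/p+1/q=1$. For $p\ge2$ define

$$U_n=\max\Big\{\sum_{t=1}^n\big\|\sqrt{\operatorname{diag}M_t(\mathbf Q)}\big\|_q:\ \big\|\sqrt{\operatorname{diag}Q_s}\big\|_p\le1\text{ for all }s\Big\},$$

where square roots are taken coordinatewise. The feasible set is convex because $p\ge2$. The objective is concave by Lemma 1, because $y\mapsto(\sum_iy_i^{q/2})^{1/q}$ is concave and non-decreasing for $1\le q\le2$.

**Theorem 1.** *Let $2\le p\le\infty$. For every stationary Gaussian process and all $n$ and $d$, it holds that $\nu_n\le U_n$. Moreover, a polynomial-time policy earns at least $c\,U_n/(1+\rho)$.*

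*Proof.* For any policy, the design $\mathbb E\mathbf X$ is feasible. By Jensen's inequality and Lemma 1,

$$\sum_t\mathbb EY_t\le\sum_t\mathbb E\|m_t\|_q\le\sum_t\big\|(\|m_{t,i}\|_{L^2})_{i\le d}\big\|_q\le U_n.\tag{6}$$

For the lower bound, let $\mathbf Q$ attain $U_n$ and take $D_s=Q_s^{1/2}$. At round $s$, draw a fair bit $\chi_s$ and a vector $\epsilon_s\sim\mathcal N(0,I)$. Define $v_s\in\mathcal A$ by

$$v_{s,i}=\sqrt{(Q_s)_{ii}}\ \operatorname{sign}\big((D_s\epsilon_s)_i\big),\qquad\text{so that}\qquad\mathbb E\,\epsilon_sv_s^\top=\sqrt{2/\pi}\,D_s.$$

Play $v_s$ if $\chi_s=1$, and otherwise play a maximizer of $\langle m_s,\cdot\rangle$ over $\mathcal A$. This policy earns $\frac12\sum_t\mathbb E\|m_t\|_q$. Set

$$\tilde Z_s=\sqrt{2\pi}\,\chi_s\epsilon_s\big(\langle\xi_s,v_s\rangle+\eta_s\big),\qquad\tilde z_t=\theta^*+\sum_{s<t}A_s\tilde Z_s.$$

The vector $\tilde Z_s$ is $\mathcal F_s$-measurable. Given the parameters, the $\tilde Z_s$ are independent and have the same means as the $Z_s$.

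Fix $t$ and $i$. Let $\phi=M_t(\mathbf Q)_{ii}$, let $A_s^i$ be the $i$-th row of $A_s$, and let $g$ be the common conditional mean of $z_{t,i}$ and $\tilde z_{t,i}$ given the parameters. Then $g$ is Gaussian, $\phi=\mathbb Eg^2+\sum_s\|A_s^i\|^2$, and

$$\mathbb E\,m_{t,i}\tilde z_{t,i}=\mathbb E\,\theta_{t,i}\tilde z_{t,i}=\mathbb E\,\theta_{t,i}z_{t,i}=\phi.$$

Given $\epsilon_s$, the variable $\langle\xi_s,v_s\rangle+\eta_s$ is centred Gaussian with variance at most $1+\rho$. Hence $\|A_s^i\tilde Z_s\|_{L^4}\le C\sqrt{1+\rho}\,\|A_s^i\|$. Applying (5) to $\tilde z_{t,i}-g$, we obtain $\|\tilde z_{t,i}\|_{L^4}\le C\sqrt{(1+\rho)\phi}$.

Hölder's inequality gives $\phi\le\|m_{t,i}\|_{L^1}^{1/2}\|m_{t,i}\|_{L^2}^{1/2}\|\tilde z_{t,i}\|_{L^4}$, and therefore

$$\sqrt\phi\le C\sqrt{1+\rho}\ \|m_{t,i}\|_{L^1}^{1/2}\|m_{t,i}\|_{L^2}^{1/2}.$$

Take $\ell_q$ norms in $i$ and sum over $t$. By the Cauchy–Schwarz inequality, the bound $\|(\mathbb E|m_{t,i}|)_i\|_q\le\mathbb E\|m_t\|_q$, and (6),

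$$U_n\le C\sqrt{1+\rho}\,\Big(\sum_t\mathbb E\|m_t\|_q\Big)^{1/2}U_n^{1/2}.$$

The result follows. ∎

The restriction $p\ge2$ is necessary. The next theorem covers the $\ell_p$ balls with $p<2$ as well as the $d$-armed bandit.

**Theorem 2.** *Fix $1\le p<2$. Let $\mathcal A$ contain the standard basis and be contained in the unit ball of $\ell_p$. Then it is NP-hard to approximate $\nu_n$ within any constant factor. This holds for centred, stationary, finitely dependent Gaussian processes with $\mathbb E\|\theta_t\|^2\le1$, and hence with $\rho\le1$.*

*Proof.* A projection game consists of a bipartite multigraph with sides $\mathsf L,\mathsf R$ and a map $\pi_e:[K]\to[K]$ for each edge $e=(u_e,v_e)$. A labelling $\ell$ satisfies $e$ if $\pi_e(\ell(u_e))=\ell(v_e)$. The value of the game is the largest fraction of edges that a labelling can satisfy.

Fix a rational $\delta\in(0,1/12]$. By [ALMSS98, R98, F98], it is NP-hard to distinguish value $1$ from value at most $\delta$. This holds even when the graph is biregular and both $K$ and the degrees depend only on $\delta$.

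*Preparing the game.* Duplicating vertices, with their edges, preserves the value. We may thus assume $|\mathsf L|=|\mathsf R|=N$. Take a regular multigraph of constant degree on $\mathsf L$ whose normalized adjacency matrix has norm at most $\delta$ on vectors of mean zero. A power of an explicit expander has this property [HLW06].

Let each left vertex $u'$ now carry one old label for each expander edge $(u',u)$. For each such edge and each old edge $e=(u,v)$, create an edge $(u',v)$ that applies $\pi_e$ to the corresponding old label. Discard the old edges.

Old labellings lift to the new game. Conversely, a new labelling yields a random old one with the same expected value, by reading the label of $u$ from a uniformly chosen incident expander edge. The value is therefore unchanged. The new normalized adjacency matrix is the product of those of the expander and of the old graph.

After enlarging $K$, we may thus assume that the graph is $\Lambda$-regular for a constant $\Lambda$, and that its normalized adjacency matrix has norm at most $\delta$ on vectors of mean zero.

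Suppose the value is at most $\delta$. Let $y_{u,j}\ge0$ satisfy $y_u:=\sum_jy_{u,j}\le1$, and put

$$w_{v,i}=\frac1\Lambda\sum_{e\ni v}\ \sum_{j:\pi_e(j)=i}y_{u_e,j}.$$

We claim that

$$\sum_{v,i}w_{v,i}=\sum_uy_u,\qquad\sum_{v,i}w_{v,i}^2\le2\sqrt\delta\sum_uy_u.\tag{7}$$

The identity follows from regularity. For the inequality, give $u$ the label $j$ with probability at least $y_{u,j}$, and give $v$ a label maximizing $w_{v,i}$. This shows that

$$N^{-1}\sum_{v,i}w_{v,i}^2\le N^{-1}\sum_v\max_iw_{v,i}\le\delta.$$

With $\alpha=N^{-1}\sum_uy_u$, expansion also gives

$$N^{-1}\sum_{v,i}w_{v,i}^2\le N^{-1}\sum_v\Big(\sum_iw_{v,i}\Big)^2\le\alpha^2+\delta^2\alpha.$$

The first bound proves (7) when $\alpha\ge\sqrt\delta$, and the second proves it otherwise.

*The process.* Let $\mathsf S=\{\pm1\}^{\Lambda\times K}$ and $S=|\mathsf S|$. Number the edges at each right vertex, so that $\sigma(e,j)$ is defined for $\sigma\in\mathsf S$. Call the elements of $(\mathsf L\cup\mathsf R)\times\mathsf S$ *nodes*. Identify them with $1,\dots,n$, where $n=2NS$ and the left nodes come first.

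Let $d=nK$, and index the coordinates of $\mathbb R^d$ by pairs (node, label). Define a $d\times d$ matrix $H$ by

$$H_{((v,\sigma),i),\,((u,\tau),j)}=\sum_{e=(u,v)}\sigma(e,j)\,\mathbb I\{\pi_e(j)=i\}\qquad(u\in\mathsf L,\ v\in\mathsf R),$$

with all other entries zero. Put $\beta=1/(d\Lambda)$ and $\varepsilon=\beta^2\delta^2/(9n^2d)$. Since $\beta\|H+H^\top\|\le1$, there are iid centred Gaussian vectors $g^{(b)}$, $b\in\mathbb Z$, with covariance $\varepsilon(I+\beta(H+H^\top))$. Set

$$\theta_t(k,i)=g^{(t-k)}(k,i).$$

Thus node $k$ of copy $b$ is available only at time $b+k$. The process is stationary and finitely dependent, and $\mathbb E\|\theta_t\|^2=\varepsilon d\le1$.

Fix a policy and a round $t$. Write $Y=(Y_s)_{s<t}$, $\eta=(\eta_s)_{s<t}$ and $\Sigma=(X_s^\top\Gamma_{s-s'}X_{s'})_{s,s'<t}$. By Lemma 1,

$$m_t=\sum_{s<t}\Gamma_{t-s}X_s\,[(I+\Sigma)^{-1}Y]_s.$$

We have $0\preceq\Sigma\preceq2\varepsilon I$, so $\mathbb E\|(I+\Sigma)^{-1}Y-\eta\|\le\mathbb E\|Y-\eta\|+2\varepsilon\mathbb E\|\eta\|\le3\sqrt{nd\varepsilon}$. Since $\|\Gamma_k\|\le\varepsilon$, it follows that

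$$\mathbb E\|m_t-\varepsilon\beta G_t\|\le\varepsilon\beta\delta,\qquad\text{where}\quad G_t=(\varepsilon\beta)^{-1}\sum_{s<t}\Gamma_{t-s}X_s\eta_s.\tag{8}$$

The coordinates of $m_t$ and $G_t$ at left nodes vanish.

*Games of value one.* Let $\ell$ satisfy every edge. At time $t=(u,\tau)$, play the basis vector $(t,\ell(u))$. At time $t=(v,\sigma)$, play $(t,\ell(v))$ if this coordinate of $m_t$ is positive, and play a left coordinate otherwise. At such a time,

$$G_t(t,\ell(v))=\sum_{e\ni v}\sigma(e,\ell(u_e))\sum_\tau\eta_{(u_e,\tau)}.$$

For uniformly random $\sigma$ this variable is symmetric, with second moment $\Lambda S$ and fourth moment at most $9(\Lambda S)^2$. By Hölder's inequality, its positive part has mean at least $\sqrt{\Lambda S}/6$. Together with (8), this gives

$$\nu_n\ge\varepsilon\beta n\sqrt{\Lambda S}/24.\tag{9}$$

*Games of value at most $\delta$.* Fix any policy and a copy $b$. Let $x_{u,\tau,j}$ be the coordinate $((u,\tau),j)$ of the action at time $b+(u,\tau)$, taken to be zero outside the horizon. The coordinate $((v,\sigma),i)$ of $G_{b+(v,\sigma)}$ is

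$$\sum_{u,\tau}\psi_{u,\tau}\,\eta_{b+(u,\tau)},\qquad\psi_{u,\tau}=\sum_{e=(u,v)}\ \sum_{j:\pi_e(j)=i}\sigma(e,j)\,x_{u,\tau,j}.$$

Set $y_{u,j}=S^{-1}\sum_\tau x_{u,\tau,j}^2$. Then $y_u\le1$, because $\|X_t\|\le\|X_t\|_p\le1$. Let $\mathbb E_\sigma$ denote the average over $\sigma$. We have

$$\sum_{u,\tau}\mathbb E_\sigma\psi_{u,\tau}^2=\Lambda Sw_{v,i},\qquad\mathbb E_\sigma\psi_{u,\tau}^4\le3(\mathbb E_\sigma\psi_{u,\tau}^2)^2.$$

Averaged over $\sigma$, the coordinate therefore has second moment $\Lambda S\,\mathbb Ew_{v,i}$. By (5) and Minkowski's inequality, its fourth moment is at most $C(\Lambda S)^2\mathbb Ew_{v,i}^2$.

Sum over $\sigma,v,i$ and all copies $b$. The sum of $S\sum_uy_u$ over the copies is at most $\sum_t\|X_t\|^2\le n$. Hence (7) yields

$$\frac1n\sum_t\mathbb E\|G_t\|_2^2\le\Lambda S,\qquad\frac1n\sum_t\mathbb E\|G_t\|_4^4\le C\sqrt\delta\,(\Lambda S)^2.$$

Let $r=\min\{q,4\}>2$. By Hölder's inequality and (8),

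$$\sum_t\mathbb EY_t\le\sum_t\mathbb E\|m_t\|_r\le\varepsilon\beta n\sqrt{\Lambda S}\,\big((C\sqrt\delta)^{1/2-1/r}+\delta\big).$$

The ratio of this bound to (9) tends to zero with $\delta$, which proves the theorem. ∎

For the rest of the section, **$\mathcal A$ is the Euclidean ball and $\mathcal E:=\mathbb E\|\theta_0\|^2\le1$**. In particular $\rho=\|\Gamma_0\|$. Our next aim is to remove the constant factor.

Suppose the player explores with covariance $Q_t$. This leaves energy $1-\operatorname{tr}Q_t$ for exploiting a prediction whose size is about $\sqrt{\Phi_t(\mathbf Q)}$. We therefore define

$$V_n=\max\Big\{\sum_{t=1}^n\sqrt{(1-\operatorname{tr}Q_t)\,\Phi_t(\mathbf Q)}:\ \operatorname{tr}Q_t\le1\text{ for all }t\Big\}.$$

This is a concave program, since the geometric mean of two non-negative concave functions is concave. For $e\in\mathbb R^d$, let $V_n^e$ be its value under the additional constraints $Q_te=0$.

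> **Algorithm 1 (known law)**
>
> Compute a design $\mathbf Q$ attaining $V_n^{\theta^*}$. Write $Q_t=D_tD_t^\top$, where $D_t$ is $d\times d$ with orthogonal columns.
>
> For $t=1,\dots,n$:
> 1. Compute $m_t$, and let $\hat m_t=m_t/\|m_t\|$, with $\hat m_t=0$ if $m_t=0$.
> 2. Draw $\epsilon_t$ uniformly from $\{\pm1\}^d$ and set $v_t=D_t\epsilon_t$.
> 3. Play $X_t=v_t+\big(\sqrt{1-\operatorname{tr}Q_t}-|\langle v_t,\hat m_t\rangle|\big)_+\,\hat m_t$.

Since $\|v_t\|^2=\operatorname{tr}Q_t$, the action lies in the unit ball.

**Proposition 2.** *Algorithm 1 earns at least $V_n^{\theta^*}-4n\rho^{1/4}$.*

*Proof.* Fix $t$ and let $A_s$ be as in (2). By (3), $\sum_s\|A_s\|_F^2\le1$ and $\|A_s\|^2\le\rho$.

The quantity $\Phi_t(\mathbf X)$ depends only on the actions, so it can be evaluated on an independent copy $(\xi',\eta')$ of the environment. It gives the smallest prediction error for that copy, and hence

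$$\mathcal E-\Phi_t(\mathbf X)\le\mathbb E\Big(\Big\|\xi_t'-\sum_{s<t}A_s\epsilon_s(\langle\xi_s',X_s\rangle+\eta_s')\Big\|^2\,\Big|\,\mathcal F_n\Big)=\mathbb E(\|\zeta-\zeta'\|^2\mid\mathcal F_n),$$

where

$$\zeta=\xi_t'-\sum_{s<t}A_s(D_s^\top\xi_s'+\eta_s'\epsilon_s),\qquad\zeta'=\sum_{s<t}A_s(\epsilon_sX_s^\top-D_s^\top)\xi_s'.$$

The vector $X_s-v_s$ is an even function of $\epsilon_s$, so $\mathbb E(\epsilon_sX_s^\top\mid\mathcal F_{s-1})=D_s^\top$. The terms of $\zeta'$ are thus martingale differences given $\xi'$. As $\xi'$ is independent of $\mathcal F_n$,

$$\mathbb E\|\zeta'\|^2\le\sum_{s<t}\mathbb E\big(\|A_s\epsilon_s\|^2\langle\xi_s',X_s\rangle^2\big)\le\rho.$$

Next, $\mathbb E(\|\zeta\|^2\mid\mathcal F_n)=\mathcal E-\Phi_t(\mathbf Q)+W$, where $W=\sum_{s<t}(\|A_s\epsilon_s\|^2-\|A_s\|_F^2)$. We have $\mathbb EW=0$ and $\mathbb EW^2\le2\sum_s\|A_s^\top A_s\|_F^2\le2\rho$. Since $\mathbb E\|\zeta\|^2\le1$, we obtain

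$$\mathbb E\big(\Phi_t(\mathbf Q)-\Phi_t(\mathbf X)\big)_+\le\sqrt{2\rho}+2\sqrt\rho+\rho\le5\sqrt\rho.$$

By Lemma 1, $\|m_t\|^2-\Phi_t(\mathbf X)=\mathbb E(\|\theta_t\|^2\mid\mathcal F_{t-1})-\mathcal E$. Moreover,

$$\operatorname{Var}\|\theta_t\|^2=2\operatorname{tr}\Gamma_0^2+4\theta^{*\top}\Gamma_0\theta^*\le4\rho.$$

Therefore $\mathbb E(\Phi_t(\mathbf Q)-\|m_t\|^2)_+\le7\sqrt\rho$, which gives $\mathbb E\|m_t\|\ge\sqrt{\Phi_t(\mathbf Q)}-\sqrt7\rho^{1/4}$.

Finally, $Q_t\theta^*=0$ implies $\mathbb E\langle v_t,m_t\rangle^2\le\operatorname{tr}(Q_t\Gamma_0)\le\rho$. As $\mathbb E\langle v_t,m_t\rangle=0$, we get

$$\mathbb EY_t\ge\sqrt{1-\operatorname{tr}Q_t}\ \mathbb E\|m_t\|-\sqrt\rho.$$

Summing over $t$ completes the proof. ∎

For the converse, we must show that the exploiting part of an action reveals little. Let $\kappa$ be the operator norm of the covariance matrix of $(\theta_1,\dots,\theta_n)$. In the notation of Lemma 1, put

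$$\mathcal I(\mathbf Q)=\log\det\operatorname{Cov}(Z_1,\dots,Z_n)=\log\det\Big(I+\sum_sR_s^\top Q_sR_s\Big).$$

This is twice the mutual information between the virtual observations and the parameters. It is non-decreasing in $\mathbf Q$, and it is subadditive by Fischer's determinant inequality.

**Lemma 2.** *For any two designs $\mathbf Q$ and $\mathbf Q'$,*

$$\sum_{t=1}^n\Big(\sqrt{\Phi_t(\mathbf Q+\mathbf Q')}-\sqrt{\Phi_t(\mathbf Q)}\Big)^2\le2\kappa\,\mathcal I(\mathbf Q').$$

*Proof.* Realize $\mathbf Q+\mathbf Q'$ as the union of the virtual observations of $\mathbf Q$, called *main*, and those of $\mathbf Q'$, called *side*. List all their scalar coordinates in chronological order.

Let $f_i'$ be the normalized innovation of the $i$-th coordinate given all earlier ones, and let $\lambda_i'\ge1$ be its conditional variance. For a main index $i$, define $f_i$ and $\lambda_i$ in the same way, conditioning only on earlier main coordinates. For a side index, put $f_i=0$.

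The number $\sqrt{\Phi_t(\mathbf Q+\mathbf Q')}$ is the Euclidean norm of $(\theta^*,(\mathbb E\xi_tf_i')_i)$, where $i$ ranges over the coordinates observed before round $t$. The same holds for $\sqrt{\Phi_t(\mathbf Q)}$ with $f_i$ in place of $f_i'$.

Let $\Pi$ be the orthogonal projection in $L^2$ onto the span of the coordinates of $\xi_1,\dots,\xi_n$. For scalar $f$ we have $\sum_t\|\mathbb E\xi_tf\|^2\le\kappa\|\Pi f\|_{L^2}^2$. By the triangle inequality, the left-hand side of the lemma is at most

$$\sum_i\sum_t\|\mathbb E\xi_t(f_i'-f_i)\|^2\le\kappa\sum_i\|\Pi(f_i'-f_i)\|_{L^2}^2.$$

For a main index, $\mathbb Ef_if_i'=\sqrt{\lambda_i'/\lambda_i}$. Hence

$$\|f_i'-f_i\|_{L^2}^2=2\big(1-\sqrt{\lambda_i'/\lambda_i}\big)\le\log(\lambda_i/\lambda_i').$$

For a side index, $f_i'$ has coefficient $1/\sqrt{\lambda_i'}$ along its own noise variable, which is orthogonal to the range of $\Pi$. Hence

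$$\|\Pi f_i'\|_{L^2}^2\le1-1/\lambda_i'\le\log\lambda_i'.$$

A covariance determinant is the product of the innovation variances. The inequality $\mathcal I(\mathbf Q)\le\mathcal I(\mathbf Q+\mathbf Q')$ therefore reads

$$\sum_{\rm main}\log(\lambda_i/\lambda_i')\le\sum_{\rm side}\log\lambda_i'.$$

The last sum is at most $\mathcal I(\mathbf Q')$, because removing the main coordinates from the conditioning can only increase the variances. The lemma follows. ∎

**Proposition 3.** *Let $L\in\{1,\dots,n\}$, $\delta>0$ and $\omega=\max_{0\le k\le L}\|\operatorname{Cov}(\theta_k-\theta_0)\|$. Put*

$$\varrho^2=\frac\kappa L\log\Big(1+\frac{L\rho}\delta\Big)+\frac{\kappa\omega}\delta.$$

*Then, for every $e\in\mathbb R^d$,*

$$\max\{\nu_n,V_n\}\le V_n^e+Cn\Big(\delta+\varrho+(d\omega)^{1/4}+\sqrt{L/n}\Big).$$

*Proof.* Divide the rounds into at most $2n/L$ consecutive blocks of length at most $L$. Let $\mathbf P=(P_t)$ consist of orthogonal projectors of rank at most two, constant on each block.

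For a unit vector $u$, consider the covariance matrix of $(\langle u,\xi_t\rangle)$ over one block. Its largest eigenvalue is at most $L\rho$. Its other eigenvalues sum to at most $L\omega$, since this bounds the mean squared distance of the vector from the line of constant vectors. By subadditivity,

$$\mathcal I(\mathbf P/\delta)\le\frac{4n}L\Big(\log\Big(1+\frac{L\rho}\delta\Big)+\frac{L\omega}\delta\Big).$$

Let $\mathbf Q$ be any design with traces at most one, and set $Q_t^\perp=(I-P_t)Q_t(I-P_t)$. For all $x$,

$$\|Q_t^{1/2}x\|^2\le(1+\delta)\|Q_t^{1/2}(I-P_t)x\|^2+(1+1/\delta)\|P_tx\|^2.$$

Thus $Q_t\preceq(1+\delta)(Q_t^\perp+P_t/\delta)$. Since $\Phi_t\le1$, Lemmas 1 and 2 give

$$\sqrt{\Phi_t(\mathbf Q)}\le\sqrt{\Phi_t(\mathbf Q^\perp)}+\delta+r_t,\qquad\sum_tr_t^2\le8n\varrho^2.\tag{10}$$

Taking $P_t$ to be the projector onto the span of $e$ proves the bound on $V_n$, because $\operatorname{tr}Q_t^\perp\le\operatorname{tr}Q_t$.

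Now fix a policy. Let $s(t)$ be the first round of the block containing $t$, and let $P_t$ project onto the span of $e$ and $m_{s(t)}$. The design $\bar{\mathbf Q}=\mathbb E\mathbf X^\perp$ is feasible for $V_n^e$, and $\mathbb E\|P_tX_t\|^2\le1-\operatorname{tr}\bar Q_t$. Therefore

$$\mathbb EY_t=\mathbb E\langle m_t,P_tX_t\rangle+\mathbb E\langle m_t-m_{s(t)},(I-P_t)X_t\rangle\le\sqrt{1-\operatorname{tr}\bar Q_t}\ \|m_t\|_{L^2}+\|m_t-m_{s(t)}\|_{L^2}.$$

Inequality (10) is deterministic, so it applies to every realization of $(\mathbf X,\mathbf P)$. By Lemma 1 and the inequalities of Minkowski and Jensen,

$$\|m_t\|_{L^2}=\sqrt{\mathbb E\Phi_t(\mathbf X)}\le\sqrt{\Phi_t(\bar{\mathbf Q})}+\delta+\|r_t\|_{L^2}.$$

The policy thus earns at most $V_n^e+n\delta+\sqrt8\,n\varrho+\sum_t\|m_t-m_{s(t)}\|_{L^2}$.

It remains to bound the last sum. Let $\Delta=\max_{0\le k\le L}\|\theta_k-\theta_0\|_{L^2}$, so that $\Delta\le\min\{2,\sqrt{d\omega}\}$. For a block $\{s,\dots,s'-1\}$, put $\bar m_s=\mathbb E(\theta_s\mid\mathcal F_{s'-1})$. For $t$ in this block,

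$$\|m_t-m_s\|_{L^2}\le\Delta+\|\bar m_s-m_s\|_{L^2}.$$

Since $\|\bar m_s-m_{s'}\|_{L^2}\le\Delta$, we also have

$$\|\bar m_s-m_s\|_{L^2}^2=\|\bar m_s\|_{L^2}^2-\|m_s\|_{L^2}^2\le\|m_{s'}\|_{L^2}^2-\|m_s\|_{L^2}^2+2\Delta.$$

Summed over the blocks, the right-hand side is at most $1+4n\Delta/L$. The Cauchy–Schwarz inequality now gives

$$\sum_t\|m_t-m_{s(t)}\|_{L^2}\le n\Delta+n\sqrt{L/n+4\Delta},$$

and the result follows. ∎

We apply these bounds to processes satisfying, for some $a\ge1$ and $\gamma\in(0,1]$,

$$\|\Gamma_k\|\le\frac ad\,e^{-\gamma k},\qquad\|\Gamma_0-\Gamma_k\|\le\frac ad\,\gamma k\qquad\text{for all }k\ge0.\tag{A}$$

The factor $a/d$ says that no direction carries much of the variance. The two inequalities together say that $1/\gamma$ is the time scale of the process. The process need not be Markov, and the matrices $\Gamma_k$ need not be symmetric or commute.

**Theorem 3.** *Under* (A), *for every horizon $n$ and every $\gamma\in(0,1]$,*

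$$|\nu_n-V_n|\le C_a\,n\,d^{-1/12},$$

*and Algorithm 1 earns at least $\nu_n-C_a\,n\,d^{-1/12}$.*

*Proof.* By Proposition 2 and $\rho\le a/d$, it suffices to show that, for every $e$,

$$\max\{\nu_n,V_n\}\le V_n^e+C_and^{-1/12}.\tag{11}$$

Let $T=\min\{n,1/\gamma\}$. Then $\kappa\le\sum_{|k|<n}\|\Gamma_k\|\le3aT/d$, and $\|\operatorname{Cov}(\theta_k-\theta_0)\|\le2ak/(dT)$. We distinguish three cases.

*Case $T\le d$.* A design with traces at most one has $\mathcal I(\mathbf Q)\le\sum_t\operatorname{tr}(Q_t\Gamma_0)\le n\rho$. Lemma 2, applied with zero main design, gives

$$\sum_t\sqrt{\Phi_t(\mathbf Q)}\le n\|\theta^*\|+n\sqrt{2\kappa\rho}\le V_n^e+C_and^{-1/2}.$$

This bounds $V_n$. By Lemma 1 it also bounds $\nu_n$.

*Case $d<T\le d^{5/2}$.* Apply Proposition 3 with $L=\lceil Td^{-3/4}\rceil$ and $\delta=d^{-1/12}$. We have

$$\kappa/L\le3ad^{-1/4},\qquad d\omega\le4ad^{-3/4},\qquad\kappa\omega/\delta\le12a^2d^{-1/6},\qquad L/n\le2d^{-3/4}.$$

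The logarithm in $\varrho^2$ is at most $C_a\log(2d)$, so (11) follows.

*Case $T>d^{5/2}$.* Let $b=d^{-1/6}$ and $w=\lceil bT\rceil\le2bT$. Take $D_t=\sqrt{b/d}\,(I-P)$, where $P$ projects onto the span of $e$. For $t>w$, predict $\xi_t$ by $\sqrt{d/b}$ times the average of the last $w$ virtual observations. The mean squared error is at most

$$\rho+\frac{2aw}T+\frac{d^2}{bw}\le C_ab.$$

Hence $\Phi_t\ge\mathcal E-C_ab$ in all but at most $2bn$ rounds. It follows that $V_n^e\ge n\sqrt{\mathcal E}-C_an\sqrt b$. Both $\nu_n$ and $V_n$ are at most $n\sqrt{\mathcal E}$, which proves (11). ∎

We now let the horizon grow.

**Theorem 4.** *With $V$ given by* (1), *it holds that $V_n/n\to V$. Hence, under* (A),

$$\limsup_{n\to\infty}|\nu_n/n-V|\le C_ad^{-1/12}.$$

*Moreover, $V$ equals the pay-off $\|\theta^*\|$ of the static oracle if and only if*

$$h^2:=\sup_K\Big\|\sum_{k=1}^K\Gamma_k^\top\Gamma_k\Big\|\le\|\theta^*\|^2.$$

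*Proof.* By stationarity, $\Phi_t(Q,\dots,Q)$ increases with $t$ to a limit $\Phi(Q)$. Put

$$V'=\sup\big\{\sqrt{(1-\operatorname{tr}Q)\Phi(Q)}:\ Q\succeq0,\ \operatorname{tr}Q\le1\big\}.$$

Constant designs show that $\liminf V_n/n\ge V'$.

Conversely, extend a feasible design $\mathbf Q$ periodically, and let $\mathbf Q^{(j)}=(Q_{s+j})_s$. Stationarity and monotonicity give $\Phi_j(\mathbf Q)\le\Phi_n(\mathbf Q^{(j)})$ for $j\le n$. The average of these $n$ shifts is the constant design $\bar Q=n^{-1}\sum_tQ_t$. By concavity, $n^{-1}\sum_j\Phi_j(\mathbf Q)\le\Phi(\bar Q)$. The Cauchy–Schwarz inequality then gives $V_n\le nV'$.

To identify $V'$, take $D_s=Q^{1/2}$ for all $s<0$. The number $\sqrt{\Phi(Q)}$ is the $L^2$ norm of the projection of $\theta_0$ onto the closure of the finite sums $z=x+\sum_kA_kZ_{-k}$. Thus

$$V'=\sup_{Q,z}\big\{\mathbb E\langle\theta_0,z\rangle:\ \mathbb E\|z\|^2+\operatorname{tr}Q\le1\big\}.$$

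Let $A$ be the stack of the $A_k$, let $B=AQ^{1/2}$, and define $U$ as in (1). Then $\mathbb E\langle\theta_0,z\rangle=\mathbb E\langle\theta_0,U\rangle$ and $\mathbb E\|z\|^2=\mathbb E\|U\|^2+\|A\|_F^2$. For fixed $B$,

$$\|A\|_F^2+\operatorname{tr}Q\ge2\|A\|_F\|Q^{1/2}\|_F\ge2\|B\|_*.$$

Equality holds for $Q=(B^\top B)^{1/2}$ and $A=B(Q^{1/2})^+$, where $+$ denotes the pseudo-inverse. Hence $V'=V$.

For the last claim, write $r=\|\theta^*\|$ and $\beta=\|B\|_*$. The objective in (1) equals $\langle\theta^*,x\rangle+\sum_k\operatorname{tr}(B_k\Gamma_k^\top)$. By duality of the nuclear and operator norms, it is at most

$$r\sqrt{1-2\beta}+h\beta\le r+(h-r)\beta.$$

So $h\le r$ implies $V=r$. If $h>r$, choose $B^0$ with $\|B^0\|_*=1$ and $h':=\sum_k\operatorname{tr}(B^0_k\Gamma_k^\top)>r$. For small $\beta$, the filter $\beta B^0$ and the best feasible $x$ achieve $r+(h'-r)\beta-O(\beta^2)>r$. ∎

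As an example, let $\|\theta^*\|=r$ and $\Gamma_k=(s/d)e^{-gk/d^2}I$, where $g,s>0$ and $r^2+s\le1$. By concavity and rotation invariance, it is enough to consider $Q=(b/d)I$. Write the steady-state prediction error of one coordinate as $P=(1-y)s/d$. The scalar Kalman recursion is

$$P=\frac{e^{-2g/d^2}P}{1+bP/d}+(1-e^{-2g/d^2})\frac sd.$$

As $d\to\infty$ it becomes $2gy=bs(1-y)^2$, uniformly in $b\in[0,1]$. Therefore, as $n\to\infty$ and then $d\to\infty$,

$$\Big(\frac{\nu_n}n\Big)^2\longrightarrow\max_{0\le y<1}\Big(1-\frac{2gy}{s(1-y)^2}\Big)(r^2+sy).$$

This limit exceeds $r^2$ exactly when $s^2>2gr^2$. Above this threshold the static oracle loses a constant amount per round. Below it the static oracle is asymptotically optimal, although consecutive parameters are almost perfectly correlated.

Finally, we consider an unknown law. The following algorithm uses neither $a$ nor $\gamma$.

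> **Algorithm 2 (unknown law)**
>
> Given the horizon $n$, set $N=\lceil n/d\rceil$ and $K=\lceil n^{1/4}\rceil$.
>
> 1. For $2N$ rounds, play independent uniform unit vectors. Put $W_t=dY_tX_t$. For $t\le N$, put $W_{t,0}=\frac d2(Y_t^2-1)\big((d+2)X_tX_t^\top-I\big)$, and $W_{t,k}=W_{t+k}W_t^\top$ for $1\le k<K$.
> 2. Let $\tilde\theta$ be the projection of $N^{-1}\sum_{t\le N}W_t$ onto the unit ball. Let $\tilde\Gamma_k=N^{-1}\sum_{t\le N}W_{t,k}-\tilde\theta\tilde\theta^\top$.
> 3. Let $(\hat\theta,\hat\Gamma_0,\dots,\hat\Gamma_{K-1})$ be the Euclidean projection of these estimates onto the convex set where the block Toeplitz matrix is positive semi-definite and $\|\hat\theta\|^2+\operatorname{tr}\hat\Gamma_0\le1$.
> 4. Play $0$ for $N$ rounds. Then, in each successive episode of $K$ rounds, run Algorithm 1 afresh for the estimated Gaussian law. Play $0$ in a final incomplete episode.

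**Theorem 5.** *Under* (A), *if $n\ge(d/\gamma)^{12}$, then Algorithm 2 satisfies*

$$\nu_n-\sum_{t=1}^n\mathbb EY_t\le C_a\,n\,d^{-1/12}.$$

*Proof.* The assumption on $n$ gives $\gamma^{-2}\le K\le N\le2n/d$.

*Restarting costs little.* Let $\mathbf Q$ attain $V_n$. Cut the time axis into intervals of length $K$, with a uniformly random offset. Fix $t$, and let $j$ be the first round of its interval. Let $\Phi_t^j$ be the value of $\Phi_t$ when $Q_s$ is replaced by zero for $s<j$.

Split $z_t-\theta^*=z'+z''$, where $z''$ collects the terms of (2) with $s<j$. Put $\alpha_s=\|A_s\|_F$ for $s<t$ and $\alpha_t=1$, so that $\sum_s\alpha_s^2\le2$. Using $z'$ in (4), together with $\|D_s\|_F\le1$, we get

$$\Phi_t-\Phi_t^j\le2\,\mathbb E\langle\xi_t-z',z''\rangle\le2\sum_{s<j\le s'\le t}\alpha_s\alpha_{s'}\|\Gamma_{s'-s}\|.$$

The event $s<j\le s'$ has probability at most $(s'-s)/K$. The average of the right-hand side over the offset is therefore at most

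$$\frac4K\sum_{k\ge1}k\|\Gamma_k\|\le\frac{4a}{Kd\gamma^2}\le\frac{4a}d.$$

With $\Phi_t^j$ in place of $\Phi_t$, each interval contributes at most $V_K$ to the objective. Hence

$$V_n\le(n/K+2)V_K+2n\sqrt{a/d}.\tag{12}$$

*Estimation.* For a uniform unit vector $X$,

$$\mathbb E\,\langle\theta,X\rangle^2XX^\top=\frac{2\theta\theta^\top+\|\theta\|^2I}{d(d+2)}.$$

Given the parameters, $W_t$ thus has mean $\theta_t$ and $W_{t,k}$ has mean $\theta_{t+k}\theta_t^\top$. Moreover $\mathbb E\|W_{t,k}\|_F^2\le Cd^4$. The matrices $W_{t,k}$ and $W_{t',k}$ are conditionally independent unless $|t-t'|\in\{0,k\}$.

By Isserlis' formula, each entry of $N^{-1}\sum_{t\le N}\theta_{t+k}\theta_t^\top$ has variance at most $CN^{-1}\sum_{j\in\mathbb Z}\|\Gamma_j\|\le C_a/(\gamma N)$. The same bound holds for the entries of $N^{-1}\sum_{t\le N}\theta_t$. Each of the $K+1$ estimates in Step 2 therefore has mean squared error at most $C_ad^4/(\gamma N)$.

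The projection in Step 3 does not increase the total squared error. Let $\Delta^2$ be $K$ times the total squared error after projection. Then

$$\mathbb E\Delta^2\le\frac{C_aK^2d^4}{\gamma N}\le\frac{C_ad^5}{\gamma\sqrt n}\le\frac{C_a}d.\tag{13}$$

*Changing the law.* Consider two Gaussian laws for the parameters over a finite set of rounds. Let their means be $\mu,\mu'$ and their covariances be $\Sigma,\Sigma'$, and suppose both satisfy $\mathbb E\|\theta_t\|^2\le1$. We claim that, for a policy using only these rounds, the expected pay-offs in any one round differ by at most

$$3\big(\|\mu-\mu'\|^2+\tfrac12\|\Sigma-\Sigma'\|_F^2\big)^{1/2}.\tag{14}$$

Indeed, the pay-offs can be simulated from the vectors $\theta_t+w_t$, with $w_t$ iid standard Gaussian. One adds independent noise of variance $1-\|X_t\|^2$ to $\langle\theta_t+w_t,X_t\rangle$. The two joint covariance matrices of these vectors are at least $I$. The symmetrized Kullback–Leibler divergence between their laws is therefore at most the bracket in (14).

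The bracket thus bounds $\int(\sqrt p-\sqrt{p'})^2$, where $p,p'$ are the densities of the two histories. Since $\mathbb EY_t^2\le2$ under both laws, (14) follows from the Cauchy–Schwarz inequality.

*One episode.* First replace the parameters of the episode by a copy independent of the first $2N$ rounds. The bracket in (14) is then at most $2N^2a^2e^{-2\gamma N}/d$. This is at most $C_a/d$, because $\gamma N\ge\sqrt N$.

Next condition on the estimates, and replace the law of the episode by the estimated law. The bracket is now at most $\Delta^2$. By (13), the two changes together cost at most $C_aKd^{-1/2}$ in expectation.

Write hats for quantities computed under the estimated law. Proposition 2 involves only the parameters within the horizon, so it applies to this law. The episode then earns at least $\hat V_K^{\hat\theta}-4K(a/d+\Delta)^{1/4}$.

Under either law, the maximizer in (4) satisfies $\sum_s\|A_s\|_F^2\le1$. For such $A$ and a feasible design, the expression maximized in (4) changes by at most $3\|\hat\Sigma-\Sigma\|_F$ between the two laws. Hence $|\hat\Phi_t-\Phi_t|\le C\Delta$, uniformly over feasible designs. Applying (11) with horizon $K$ and $e=\hat\theta$, we obtain

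$$\hat V_K^{\hat\theta}\ge V_K^{\hat\theta}-CK\sqrt\Delta\ge V_K-C_aKd^{-1/12}-CK\sqrt\Delta.$$

By (13), every complete episode earns at least $V_K-C_aKd^{-1/12}$ in expectation.

At most $3N+K$ rounds lie outside complete episodes, and they have expected pay-off zero. Since $V_K\le K$, the result follows from (12) and Theorem 3. ∎

## 4. Outlook

We have shown that, for Gaussian restless linear bandits, the geometry of the action set decides whether the optimal strategy can be approximated efficiently. On the Euclidean ball, the static relaxation of [K24] can be replaced by one whose error is governed by the dimension instead of the strength of the dependence. As in [K24], the error remains linear in $n$ for a fixed process. We have not optimized the exponents in Theorems 3 and 5, or the constant in Theorem 1.

Three questions remain open. First, our proof that exploitation reveals little uses the slow variation in (A). For rapidly oscillating processes the greedy action may explore on its own, and Theorem 1 determines $\nu_n$ only up to a constant factor. Second, that factor deteriorates with the signal-to-noise ratio $\rho$, and we do not know whether this is necessary. Third, Proposition 1 shows that mixing assumptions alone do not suffice. It would be useful to identify non-Gaussian classes for which (1) still describes the optimal pay-off.
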